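# Log-Convexity of Multisample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging more samples is a standard way to tighten a variational bound, improve an ensemble, or hide a record during private training. Each added sample is known to help, but choosing the number of samples requires knowing whether each helps less than the one before. For bounds and divergences of Rényi order $p>1$, this is the conjecture of Lamkin and Tkocz (2022) that the $p$-th moments of averages of $n$ i.i.d. nonnegative variables are log-convex in $n$. They established it for integer $p$, after discarding the first $p^2$ terms. We prove the conjecture for every real $p>1$ and every $n$, together with its proposed strengthening to arbitrary convex functions. It follows that greedy sample allocation is optimal for Rényi evidence bounds, and that equal epochs optimize the entire privacy curve of DP-SGD with random allocation. We also settle the corresponding convexity question for signed predictions: a continuous loss on the real line has diminishing returns for every pool of predictors if and only if its second derivative is nonnegative and convex.

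## 1 Introduction

Many quantities in machine learning are expectations of a nonlinear function of a sample average. Importance weighted bounds on the evidence have this form (Burda et al., 2016; Sobolev and Vetrov, 2019). So do the risk of an ensemble (Mattei and Garreau, 2023) and the privacy loss of a training run that places each record in one random step (Chua et al., 2025; Feldman and Shenfeld, 2025). In each case, convexity of the function guarantees improvement as the number of samples grows.

Monotonicity, however, does not say when to stop sampling or how to divide a budget. Those decisions need the curve to be *convex* in the sample size, and this can fail. The expected absolute value of an average of random signs runs through $1,\frac12,\frac12,\frac38,\dots$, so the third sample gains nothing while the fourth gains $\frac18$. Lamkin and Tkocz (2022) proved moment inequalities that exclude such behaviour for the Rényi lower bounds on the evidence. They left as a conjecture the moments of order $p>1$, which govern the upper bounds and Rényi differential privacy.

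In this paper we prove that conjecture. We show that splitting nonnegative samples into two groups more evenly makes the product of the group averages less variable, as measured by every convex function. The proof is an explicit martingale coupling that moves samples between the groups using a self-normalized importance weight. We apply the result to sample allocation and privacy accounting. Finally, we turn to signed averages and determine exactly which losses on the real line give convex ensemble curves.

## 2 Background

Consider a latent variable model $\pi(y,z)$ with evidence $Z=\int\pi(y,z)\,dz$, and a proposal $q(z)$ whose support covers the posterior. For independent $z_i\sim q$, put

$$
W_i=\frac{\pi(y,z_i)}{q(z_i)},\qquad \bar W_n=\frac1n\sum_{i=1}^nW_i,\qquad b_n(p)=\mathbb E\,\bar W_n^{\,p}.
$$

Since $\mathbb E\bar W_n=Z$, Jensen's inequality gives

$$
\mathcal L_n:=\mathbb E\log\bar W_n\ \le\ \log Z\ \le\ \frac1Z\,\mathbb E\big[\bar W_n\log\bar W_n\big]=:\mathcal U_n .
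$$

The left side is the bound of Burda et al. (2016). The right side is the bound of Sobolev and Vetrov (2019), which draws one of the $n$ samples from the posterior.

Using the average $\bar W_n$ in the Rényi bounds of Li and Turner (2016) and the $\chi$ upper bounds of Dieng et al. (2017) gives the family

$$
\mathcal R_n^{(p)}=\frac1p\log b_n(p). \tag{1}
$$

It bounds $\log Z$ from above for $p>1$, and from below for nonzero $p<1$.

The same moments measure how well one sample hides among others. Let $Q_n=q^{\otimes n}$, and obtain $P_n$ by replacing a uniformly chosen coordinate with a posterior sample. Then

$$
\frac{dP_n}{dQ_n}=\frac{\bar W_n}{Z},\qquad D_p(P_n\,\|\,Q_n)=\frac1{p-1}\log\frac{b_n(p)}{Z^p}, \tag{2}
$$

where $D_p$ is the Rényi divergence. For $p>1$, convexity of (1) or (2) in $n$ is therefore the following statement.

**Conjecture (Lamkin and Tkocz, 2022).** *For i.i.d. nonnegative $W_i$ with a finite moment of order $p>1$,*

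$$
b_n(p)^2\le b_{n-1}(p)\,b_{n+1}(p)\qquad\text{for all }n\ge2. \tag{3}
$$

Lamkin and Tkocz proved (3) for $p<0$ and its reverse for $0<p<1$. For integer $p\ge2$ they proved it beyond the first $p^2$ terms. They also proposed a deterministic strengthening for arbitrary convex functions, which they checked for $n=2$.

### 2.1 Insights from the Known Cases

Negative powers are positive mixtures of exponentials, and $\mathbb Ee^{-t\bar W_n}$ is log-convex in $n$. This proves (3) for $p<0$. The argument cannot reach $p>1$, because a positive mixture of exponentials is a log-convex function and $w\mapsto w^p$ is not.

Alternatively, both sides of (3) are moments of a product of two independent averages. The left side splits $2n$ samples as $(n,n)$, and the right side splits them as $(n-1,n+1)$. It would suffice to turn the first split into the second while preserving the conditional mean of the product.

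No rule that ignores the sample values can do this for all inputs. Any change of split separates two indices that were in the same group. If only those two samples are nonzero, the product was zero and becomes positive. The rule must therefore depend on the values, and yet leave the new split uniformly distributed.

## 3 Log-Convexity of Multisample Bounds

The next theorem provides such a rule. For a vector $x$ and a nonempty index set $I$, write $x_I=\sum_{i\in I}x_i$ and $\bar x_I=x_I/|I|$.

**Theorem 1 (Sample transfer).** *Let $x_1,\dots,x_N\ge0$ and $1\le l<m\le N/2$. There are jointly distributed random sets $I,J\subset\{1,\dots,N\}$ such that:*

1. *$I$ is uniform among sets of size $m$, and $J$ is uniform among sets of size $l$.*
2. *$\mathbb E[\,\bar x_J\,\bar x_{J^c}\mid I\,]=\bar x_I\,\bar x_{I^c}$.*
3. *For every convex $\varphi$ on an interval containing these products,*

$$
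\binom Nm^{-1}\sum_{|I|=m}\varphi(\bar x_I\bar x_{I^c})\ \le\ \binom Nl^{-1}\sum_{|J|=l}\varphi(\bar x_J\bar x_{J^c}). \tag{4}
$$

*Proof.* See Appendix A.1. ∎

The rule keeps $l$ random samples in each group and pools the rest. It then gives the entire pool to one group, with probability equal to that group's share of the pool's total value. The case $N=2n$, $m=n$, $l=n-1$ of (4) is the strengthening proposed by Lamkin and Tkocz.

### 3.1 Moments and Products of Averages

For a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers, let $\Lambda_{\mathbf n}$ be the product of $k$ independent averages, where the $j$-th uses $n_j$ i.i.d. copies of $W$.

Write $\mathbf n\prec\mathbf n'$ for majorization: the totals agree, and for every $r$ the $r$ largest entries of $\mathbf n$ sum to at most the $r$ largest entries of $\mathbf n'$. A vector whose entries differ by at most one is majorized by every integer vector with the same length and total.

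**Theorem 2 (Convex order and log-convexity).** *Let $W\ge0$ be a random variable that is not almost surely constant.*

1. *If $\mathbb EW<\infty$ and $\mathbf n\prec\mathbf n'$, then $\mathbb E\varphi(\Lambda_{\mathbf n})\le\mathbb E\varphi(\Lambda_{\mathbf n'})$ for every convex $\varphi:[0,\infty)\to\mathbb R$.*
2. *If $p>1$ or $p<0$, and $\mathbb EW^p<\infty$, then $b_n(p)^2<b_{n-1}(p)\,b_{n+1}(p)$ for every $n\ge2$.*
3. *If $0<p<1$ and $\mathbb EW^p<\infty$, the reverse strict inequality holds.*

*Proof.* See Appendix A.2. ∎

The second claim proves the conjecture and shows that equality holds only for constant weights.

### 3.2 Choosing the Number of Samples

Fix $p>1$. Different observations generally have different weight distributions. If observation $j$ receives $n_j$ independent samples, the bound (1) for the joint evidence is the sum of the individual bounds $\mathcal R^{(p)}_{j,n_j}$.

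**Corollary 3 (Greedy allocation).** *Assume that all weights have finite $p$-th moments.*

1. *For a price $\lambda>0$ per sample, $\mathcal R_n^{(p)}+\lambda n$ is minimized at the first $n$ with $\mathcal R_n^{(p)}-\mathcal R_{n+1}^{(p)}\le\lambda$.*
2. *Start with one sample per observation, and repeatedly add a sample where it lowers the bound most. At every total budget, the resulting allocation minimizes $\sum_j\mathcal R^{(p)}_{j,n_j}$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Privacy of Random Allocation

In an epoch of DP-SGD with random allocation, each record independently joins one of $n$ steps, chosen uniformly. Each step releases a sum of adaptively chosen per-record vectors of norm at most one, with $\mathcal N(0,\sigma^2I)$ noise. Neighbouring datasets differ by zeroing out one record.

Chua et al. (2025) show that one epoch is tightly dominated by

$$
P_n=\frac1n\sum_{t=1}^n\mathcal N(e_t,\sigma^2I_n),\qquad Q_n=\mathcal N(0,\sigma^2I_n).
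$$

That is, every hockey-stick divergence of the mechanism, in either direction, is at most the corresponding divergence of this pair. Equality holds when the differing record contributes $1$ and all others contribute $0$.

Consider $k$ independently allocated epochs with lengths $\mathbf n$ and a common noise level. Let $\delta_{\mathbf n}(\varepsilon)$ be the smallest $\delta$ for which every such run is $(\varepsilon,\delta)$-differentially private.

**Corollary 4 (Equal epochs are optimal).** *For every $\sigma>0$:*

1. *The Rényi privacy loss of one epoch is strictly convex in $n$, at every real order $p>1$.*
2. *If $\mathbf n\prec\mathbf n'$, then $\delta_{\mathbf n}(\varepsilon)\le\delta_{\mathbf n'}(\varepsilon)$ for all $\varepsilon\ge0$.*

*Proof.* See Appendix A.3. ∎

For a fixed number of epochs and total steps, the most even schedule is thus optimal at all privacy levels simultaneously.

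## 4 Extensions to Signed Averages

Theorem 1 needs nonnegative samples, whereas regression outputs and logits can have either sign. In this section we ask which losses retain diminishing returns for such averages.

### 4.1 Ensemble Curves

Given a pool of predictions $x_1,\dots,x_N$ and a loss $f$, the mean loss of an ensemble of $n$ distinct members is

$$
L_n(f,x)=\binom Nn^{-1}\sum_{|S|=n}f(\bar x_S).
$$

We say that $f$ has *diminishing returns* if $L_{n-1}-2L_n+L_{n+1}\ge0$ for every pool in its domain and every $2\le n\le N-1$. Taking expectations then shows that $\mathbb Ef(\bar X_n)$ is convex in $n$ for all exchangeable $X_i$, whenever these expectations are finite.

**Theorem 5 (Losses with diminishing returns).**

1. *If $f$ is twice continuously differentiable on an open interval, and $f''$ is nonnegative and convex, then $f$ has diminishing returns.*
2. *Conversely, if a continuous $f:\mathbb R\to\mathbb R$ has diminishing returns, then it is twice continuously differentiable, and $f''$ is nonnegative and convex.*

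*Proof.* See Appendix A.4. ∎

The first claim covers squared loss, exponential loss, and log loss on averaged probabilities.

The second excludes every non-affine loss on $\mathbb R$ with subquadratic growth. Indeed, a nonnegative convex function that is not identically zero stays above a positive constant on some half-line. Thus absolute, hinge and Huber losses fail, as does logistic loss on averaged logits.

### 4.2 Power Losses

For power losses, the threshold stays the same when the samples are required to be independent.

**Theorem 6 (Threshold at three).** *Let $p\ge1$. The sequence $\mathbb E|\bar X_n|^p$ is convex for all i.i.d. real $X_i$ with a finite $p$-th moment if and only if $p=2$ or $p\ge3$.*

*Proof.* See Appendix C. ∎

In particular, nonnegativity is essential to the conjecture even for $2<p<3$.

## 5 Related Work

Most earlier results on the shape of these curves concern monotonicity or asymptotics. Marshall and Proschan (1965) showed that $\mathbb Ef(\bar X_n)$ is nonincreasing for convex $f$ and exchangeable samples. Convex order was later used to compare pseudo-marginal samplers (Andrieu and Vihola, 2016) and variational bounds (Mattei and Frellsen, 2022). Mattei and Garreau (2023) relate monotonicity of ensembles to convexity of the loss. Asymptotic expansions (Nowozin, 2018; Domke and Sheldon, 2018) describe large $n$ for a fixed weight distribution, but do not give inequalities valid at every $n$.

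Convexity of learning curves is assumed by some model selection procedures (Mohr and van Rijn, 2023), although badly behaved curves are well documented (Viering and Loog, 2023). Convexity of $L_1,L_2,L_3$ for a pool of three is the inequality of Popoviciu (1965), which holds for every convex loss. For Bernoulli samples, $\mathbb Ef(\bar X_n)$ is a Bernstein polynomial, whose convexity in the degree was studied under conditions on higher derivatives (Aramă and Ripianu, 1961). Functions with a convex second derivative also appear in sharp moment inequalities (Figiel et al., 1997).

The closest work is Lamkin and Tkocz (2022), to whom both the conjecture and the idea of comparing splits of a fixed sample are due. Our coupling uses the fact that the self-normalized weight of a symmetrically chosen sample has a mean that does not depend on the weights. This symmetry underlies the resampling distributions of Domke and Sheldon (2018) and Sobolev and Vetrov (2019, Lemma A.2). When two samples are pooled, the selection probability has the form of Barker's (1965) acceptance rule.

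## 6 Examples

All values in this section are exact.

### 6.1 Toy Example

Take $x=(1,2,3,4)$, $m=2$ and $l=1$. The table gives the conditional law of $J$ in Theorem 1. The product of averages for each split is shown in parentheses.

| Even split | $\{1\}$ (3) | $\{2\}$ (16/3) | $\{3\}$ (7) | $\{4\}$ (8) |
|---|---|---|---|---|
| $\{1,2\},\{3,4\}$ (21/4) | 19/60 | 31/80 | 2/15 | 13/80 |
| $\{1,3\},\{2,4\}$ (6) | 17/70 | 11/70 | 11/30 | 7/30 |
| $\{1,4\},\{2,3\}$ (25/4) | 4/21 | 23/112 | 1/4 | 17/48 |

Each column averages to $1/4$, so $J$ is uniform. In each row, the expected new product equals the old one.

### 6.2 Limits of the Inequalities

**Signed values.** For $x=(1,1,-1,-1)$, the product for the uneven split is the constant $-1/3$. The product for the even split has the same mean but is not constant, so (4) fails.

**Sampling without replacement.** For the pool $(0,1,1)$ and $f(t)=t^5$, we have $L_2^2>1/9>(2/3)^6=L_1L_3$. Convexity in Theorem 5 therefore cannot be improved to log-convexity.

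**The scale of $n$.** If $W$ is Bernoulli with mean $\theta\in(0,1)$, then $\log b_n(p)\to n\log\theta$ as $p\to\infty$. Thus (3) is sharp in this limit, and $\log b_n(p)$ need not be convex in $\log n$.

## 7 Conclusion

We proved that moments of order $p>1$ of nonnegative i.i.d. averages are log-convex in the sample size, through a stronger comparison in convex order. This gives exact allocation rules for multisample bounds and for privacy by random allocation. We also characterized the continuous losses on the real line that have diminishing returns for every pool. We do not obtain such a characterization for losses of several variables, or when only i.i.d. samples are allowed.

## A Proofs

### A.1 Proof of Theorem 1

Put $n=N-m$, so that $l<m\le n$. Consider the following construction.

- Draw a uniform ordered partition $(A,B,C,D)$ of $\{1,\dots,N\}$ with sizes $(l,\,l,\,m-l,\,n-l)$. Denote the sums of $x$ over the four parts by $a,b,c,d$.
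- Set $I=A\cup C$, so that $I^c=B\cup D$.
- Let $\theta=(m-l)/(N-2l)$. Set $\omega=c/(c+d)$ if $c+d>0$, and $\omega=\theta$ otherwise.
- Set $J=B$ with probability $\omega$, and $J=A$ with probability $1-\omega$.

Nonnegativity of $x$ ensures that $\omega\in[0,1]$.

**1.** The set $I$ is uniform by construction. To treat $J$, condition on $(A,B)$. This fixes the pool $C\cup D$ and its sum $c+d$. Each index in the pool belongs to $C$ with probability $\theta$, so $\mathbb E[c\mid A,B]=\theta(c+d)$. Whether or not $c+d$ vanishes,

$$
\mathbb P(J=B\mid A,B)=\mathbb E[\omega\mid A,B]=\theta.
$$

Both $A$ and $B$ are uniform among sets of size $l$. For any such set $S$, it follows that

$$
\mathbb P(J=S)=\theta\,\mathbb P(B=S)+(1-\theta)\,\mathbb P(A=S)=\binom Nl^{-1}.
$$

**2.** We always have $\omega(c+d)=c$ and $(1-\omega)(c+d)=d$. Therefore

$$
\begin{aligned}
\mathbb E[x_Jx_{J^c}\mid A,B,C,D]
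&=\omega\,b(a+c+d)+(1-\omega)\,a(b+c+d)\\
&=ab+bc+ad\\
&=x_Ix_{I^c}-cd .
\end{aligned}\tag{5}
$$

Given $I$, the sets $C\subset I$ and $D\subset I^c$ are independent and uniform among sets of their sizes. Hence

$$
\mathbb E[cd\mid I]=(m-l)(n-l)\,\bar x_I\bar x_{I^c}.
$$

Since $mn-(m-l)(n-l)=l(N-l)$, averaging (5) gives

$$
\mathbb E[x_Jx_{J^c}\mid I]=l(N-l)\,\bar x_I\bar x_{I^c}.
$$

Dividing by $l(N-l)$ proves the claim.

**3.** By the second claim and Jensen's inequality,

$$
\varphi(\bar x_I\bar x_{I^c})\le\mathbb E[\varphi(\bar x_J\bar x_{J^c})\mid I].
$$

Taking expectations and using the first claim gives (4). ∎

### A.2 Proof of Theorem 2

**1.** The expectations are well defined in $(-\infty,\infty]$, because $\varphi$ has an affine minorant and the products are integrable.

We use Muirhead's lemma for integer vectors (see Marshall et al., 2011, Chapter 5). If $\mathbf n\prec\mathbf n'$, then up to reordering, $\mathbf n$ is obtained from $\mathbf n'$ by finitely many transfers of one unit from an entry to another entry that is smaller by at least two. It is therefore enough to consider replacing $(l,N-l)$ by $(l+1,N-l-1)$, where $l+1\le N/2$.

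Let $W_1,\dots,W_N$ be the samples in these two factors, and let $Y\ge0$ be the independent product of the remaining factors. Condition on all these variables and apply (4) with $m=l+1$ to $v\mapsto\varphi(Yv)$.

For each fixed $I$, the averages $\bar W_I$ and $\bar W_{I^c}$ are independent, and their laws depend only on their sizes. Taking expectations in (4) therefore gives the desired comparison.

**2.** Apply the construction of Appendix A.1 conditionally on $W_1,\dots,W_{2n}$, with $m=n$ and $l=n-1$. If $p<0$, the moment assumption ensures that all weights are positive almost surely. Define

$$
V_0=\bar W_I\bar W_{I^c},\qquad V_1=\frac{W_IW_{I^c}-cd}{n^2-1},\qquad V_2=\bar W_J\bar W_{J^c}.
$$

Given the weights, $V_1$ is the conditional mean of $V_2$ given the partition, by (5). Likewise, $V_0$ is the conditional mean of $V_1$ given $I$. The sets $I$ and $J$ are each uniform for every value of the weights, so each is independent of the weights. Convexity of $v^p$ now gives

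$$
b_n(p)^2=\mathbb EV_0^p\le\mathbb EV_1^p\le\mathbb EV_2^p=b_{n-1}(p)\,b_{n+1}(p).
$$

All terms are finite, since $b_r(p)\le\mathbb EW^p$ for every $r$ by Jensen's inequality.

Suppose equality holds. Strict convexity forces $V_1=V_0$ almost surely. Here $C$ and $D$ are singletons, and every choice of $(I,C,D)$ has positive probability. So, almost surely, $W_iW_j$ is the same for all $i\le n<j$. In particular,

$$
(W_1-W_2)\,W_{n+1}=0\quad\text{almost surely.}
$$

The two factors are independent because $n\ge2$. Each is nonzero with positive probability because $W$ is not constant. This is a contradiction.

**3.** The same argument applies to the strictly concave function $v^p$, with the inequalities reversed. Finiteness follows from $(\sum_iW_i)^p\le\sum_iW_i^p$. Jensen's inequality is used only conditionally on the weights, so no first moment is needed. ∎

### A.3 Proofs of the Corollaries

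*Proof of Corollary 3.* By Theorem 2, the gains $\Delta_n=\mathcal R_n^{(p)}-\mathcal R_{n+1}^{(p)}$ are nonincreasing. For constant weights they are all zero.

Since $\mathcal R_n^{(p)}\ge\log Z$, some gain is at most $\lambda$. The increment of $\mathcal R_n^{(p)}+\lambda n$ is $\lambda-\Delta_n$. It is negative before the first such index and nonnegative from then on. This proves the first claim.

The second claim is the classical marginal allocation argument (Fox, 1966). With $k$ observations and budget $T$, any allocation lowers the initial bound by a sum of $T-k$ of the gains $\Delta_{j,n}$. For each $j$ these gains are nonincreasing in $n$, so the greedy procedure collects the $T-k$ largest of them. ∎

*Proof of Corollary 4.* Under $Q_n$, the ratio $dP_n/dQ_n$ is an average of $n$ independent copies of

$$
W=\exp\big(G/\sigma-1/(2\sigma^2)\big),\qquad G\sim\mathcal N(0,1).
$$

This variable is not constant and has finite moments of all real orders. Tight domination implies that the Rényi privacy loss is

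$$
\max\{D_p(P_n\|Q_n),\,D_p(Q_n\|P_n)\}=\frac{\max\{\log b_n(p),\,\log b_n(1-p)\}}{p-1}.
$$

Both sequences inside the maximum are strictly convex by Theorem 2, so their maximum is too.

Products of dominating pairs dominate adaptive compositions (Zhu et al., 2022). The same neighbouring datasets attain equality in every epoch, so the product pair is also tight. Its likelihood ratio is $\Lambda_{\mathbf n}$, and hence

$$
\delta_{\mathbf n}(\varepsilon)=\max\big\{\mathbb E(\Lambda_{\mathbf n}-e^\varepsilon)_+,\ \mathbb E(1-e^\varepsilon\Lambda_{\mathbf n})_+\big\}.
$$

Both integrands are convex functions of $\Lambda_{\mathbf n}$. The first claim of Theorem 2 completes the proof. ∎

### A.4 Proof of Theorem 5

**1.** Each of $L_{n-1},L_n,L_{n+1}$ is the average of the same quantity over all sub-pools of size $n+1$. We may therefore assume $N=n+1\ge3$. We must show that

$$
F(x):=L_{N-2}(f,x)-2L_{N-1}(f,x)+L_N(f,x)\ge0.
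$$

Let $\mu$ be the mean of $x$. Let $K$ be the compact set of vectors with mean $\mu$ and all coordinates in $[\min_kx_k,\max_kx_k]$. For $\eta>0$, choose a minimizer $y\in K$ of

$$
F_\eta(y)=F(y)+\eta\sum_k(y_k-\mu)^2.
$$

Suppose $y$ is not constant. Let $y_i$ be a smallest coordinate and $y_j$ a largest one. Then $y+t(e_i-e_j)\in K$ for small $t>0$. By Lemma 7 below, the derivative of $F_\eta$ in this direction is at most $2\eta(y_i-y_j)<0$, which contradicts minimality.

Thus $y$ is constant and $F_\eta(y)=0$. It follows that $F_\eta(x)\ge0$, and letting $\eta\to0$ gives $F(x)\ge0$.

**2.** First let $g:\mathbb R\to\mathbb R$ be smooth and have diminishing returns. For the pool $(u-t,u,u+t)$, Taylor expansion gives

$$
0\le L_1-2L_2+L_3=\tfrac16g''(u)\,t^2+o(t^2).
$$

Hence $g''\ge0$.

Next take an even $N$, and place half the pool at each of $u\pm(N-1)t$. The full mean is $u$. Removing one random point gives $u\pm t$ with equal probabilities. Removing two gives $u$ or $u\pm2t\frac{N-1}{N-2}$, with probabilities tending to $\frac12,\frac14,\frac14$. Letting $N\to\infty$ in $4(L_{N-2}-2L_{N-1}+L_N)\ge0$ yields

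$$
g(u+2t)-4g(u+t)+6g(u)-4g(u-t)+g(u-2t)\ge0.
$$

Dividing by $t^4$ and letting $t\to0$ shows that $g''''\ge0$.

Now let $f$ be merely continuous. Diminishing returns is preserved by translations and nonnegative mixtures. The preceding conclusions therefore apply to convolutions of $f$ with smooth, nonnegative, compactly supported mollifiers. In the limit, $f''\ge0$ and $f''''\ge0$ as distributions.

A distribution on $\mathbb R$ with nonnegative second derivative is a convex function. So $f''$ is a nonnegative convex function. In particular it is continuous, and $f$ is twice continuously differentiable. ∎

**Lemma 7 (Moving the extremes together).** *Let $f$ satisfy the assumptions of Theorem 5(1), and let $N\ge3$. If $x_i=\min_kx_k<x_j=\max_kx_k$, then*

$$
\frac d{dt}F\big(x+t(e_i-e_j)\big)\Big|_{t=0}\le0.
$$

*Proof.* Let $\mu_r$ be the mean of the pool without $x_r$, and let $\mu_{rs}$ be the mean without $x_r$ and $x_s$.

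The perturbation preserves the total sum. It changes $\mu_i$ and $\mu_j$ at rates $-1/(N-1)$ and $1/(N-1)$. For $k\notin\{i,j\}$, it changes $\mu_{ik}$ and $\mu_{jk}$ at rates $-1/(N-2)$ and $1/(N-2)$. All other means appearing in $F$ stay fixed. The derivative is therefore

$$
\frac{2}{N(N-1)}\Big(f'(\mu_i)-f'(\mu_j)-\frac1{N-2}\sum_{k\ne i,j}\big[f'(\mu_{ik})-f'(\mu_{jk})\big]\Big). \tag{6}
$$

The difference $h=\mu_{ik}-\mu_{jk}=(x_j-x_i)/(N-2)$ is positive and does not depend on $k$. The function

$$
u\mapsto f'(u+h)-f'(u)=\int_0^hf''(u+s)\,ds
$$

is convex on its interval of definition, because $f''$ is convex. Let $\alpha$ and $\beta$ be the averages of $\mu_{ik}$ and $\mu_{jk}$, respectively, over $k\notin\{i,j\}$. Jensen's inequality gives

$$
\frac1{N-2}\sum_{k\ne i,j}\big[f'(\mu_{ik})-f'(\mu_{jk})\big]\ge f'(\alpha)-f'(\beta). \tag{7}
$$

Now $\mu_i$ is the average of $\mu_{ik}$ over all $k\ne i$. The term $k=j$ is the smallest of these, because $x_j$ is a largest coordinate. Omitting it cannot lower the average, so $\alpha\ge\mu_i$.

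Similarly, $\mu_j$ is the average of $\mu_{jk}$ over all $k\ne j$, and the term $k=i$ is the largest. So $\beta\le\mu_j$.

Since $f'$ is nondecreasing,

$$
f'(\alpha)-f'(\beta)\ge f'(\mu_i)-f'(\mu_j).
$$

Together with (7), this shows that (6) is nonpositive. ∎

## B Special Cases

The following consequences hold whenever the expectations involved are finite.

- **Logarithmic bounds.** For positive weights, taking $\varphi(v)=-\log v$ in (4) shows that $\mathcal L_n$ is concave. This is also a limiting case of the results of Lamkin and Tkocz. For independent nonnegative $U,V$ with mean $Z$,

$$
\mathbb E[UV\log(UV)]=Z\big(\mathbb E[U\log U]+\mathbb E[V\log V]\big).
$$

  Taking $\varphi(v)=v\log v$ therefore shows that $\mathcal U_n$ is convex.

- **Conditionally independent weights.** Mixtures of log-convex sequences are log-convex by the Cauchy–Schwarz inequality. Thus (3) also holds when the weights are i.i.d. given an observation or a random parameter.

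- **Vector predictions.** For a standard Gaussian vector $G$, we have $\|v\|_2^p=\mathbb E|\langle G,v\rangle|^p/\mathbb E|G_1|^p$. Applying Theorem 5 to each projection shows that $\mathbb E\|\bar X_n-y\|_2^p$ is convex in $n$, for exchangeable vectors $X_i$, any fixed target $y$, and $p=2$ or $p\ge3$.

## C Power Losses

*Proof of Theorem 6.* If $p=2$ or $p\ge3$, the second derivative of $|t|^p$ is nonnegative and convex, so Theorem 5 applies.

Suppose that $1\le p<3$ and $p\ne2$. Let $S_n$ be a sum of $n$ independent uniform signs. We show that the second difference of $\mathbb E|S_n/n|^p$ eventually alternates in sign.

Set $\iota=1$ if $p>2$, and $\iota=0$ otherwise. The integral

$$
\kappa=\int_0^\infty\big(\cos t-1+\iota t^2/2\big)\,t^{-p-1}\,dt
$$

converges, and it is nonzero because its integrand has constant sign. Replacing $t$ by $st$ inside the parentheses multiplies the integral by $|s|^p$. Using $\mathbb E\cos(tS_n)=\cos^nt$ and $\mathbb ES_n^2=n$, we obtain

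$$
\kappa\,\mathbb E|S_n/n|^p=n^{-p}A(n)+n^{-p}B_n, \tag{8}
$$

where, for real $\nu\ge1$,

$$
A(\nu)=\int_0^\infty\big(\mathbf 1_{\{t<\pi/2\}}\cos^\nu t-1+\iota\nu t^2/2\big)\,t^{-p-1}\,dt,\qquad
B_n=\int_{\pi/2}^\infty\cos^nt\;t^{-p-1}\,dt .
$$

**The smooth term.** On $[0,\pi/2)$ we have $\cos t\le e^{-t^2/2}$. We also have $\cos t\,|\log\cos t|^r\le Ct^{2r}$ for $r\in\{1,2\}$ and some constant $C$. Thus, if $2r>p$ and $\nu\ge2$,

$$
\int_0^{\pi/2}\cos^\nu t\,|\log\cos t|^r\,t^{-p-1}\,dt\le C\int_0^\infty e^{-(\nu-1)t^2/2}\,t^{2r-p-1}\,dt=O(\nu^{p/2-r}).
$$

Differentiating under the integral and taking $r=2$ gives $A''(\nu)=O(\nu^{p/2-2})$.

If $p<2$, the case $r=1$ gives $A'(\nu)=O(\nu^{p/2-1})$. If $p>2$, the same bound follows by integrating the bound on $A''$. In either case, one more integration gives $A(\nu)=O(\nu^{p/2})$.

Consequently, the second derivative of $\nu^{-p}A(\nu)$ is $O(\nu^{-p/2-2})$. The second difference of the first term in (8) is therefore $O(n^{-p/2-2})$.

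**The oscillating term.** Splitting the integral around the multiples of $\pi$ gives

$$
B_n=\int_{-\pi/2}^{\pi/2}\cos^nu\,\big(h_0(u)+(-1)^nh_1(u)\big)\,du .
$$

Here $h_0(u)$ and $h_1(u)$ are the sums of $(k\pi+u)^{-p-1}$ over positive even and positive odd $k$, respectively. Both are continuous and positive on $[-\pi/2,\pi/2]$. Substituting $u=v/\sqrt n$ and applying dominated convergence yields

$$
B_n=\sqrt{2\pi/n}\,\big(h_0(0)+(-1)^nh_1(0)+o(1)\big).
$$

The second difference of $n^{-p}B_n$, centred at $n$, is thus

$$
\sqrt{2\pi}\;n^{-p-1/2}\big(-4(-1)^nh_1(0)+o(1)\big).
$$

Because $p<3$, we have $p+\frac12<\frac p2+2$, so this term dominates the smooth one. Since $\kappa\ne0$, the second difference of $\mathbb E|S_n/n|^p$ alternates in sign for all large $n$. The sequence is therefore not convex. ∎
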